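\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RE}{\operatorname{Re}}

\begin{document}
\title{Memory effects and sequence selection in the Monte Carlo dynamics of quantum Hopfield networks near the recall threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\address{}

\begin{abstract}
Pattern recall in quantum Hopfield networks has been described by a closed flow for the overlaps, which Inoue derived from single-spin-flip quantum Monte Carlo by means of two approximations. Near the recall threshold, this flow predicts that each of several equally strong cyclic sequences can be recalled. We ask whether the Monte Carlo process itself can do so. We take finitely many patterns and infinitely many neurons. Close to the paramagnetic state, and up to slightly above the threshold, we prove that the dynamics obeys to third order an equation with an explicit memory kernel. The errors are controlled uniformly in the Trotter number $M$. No smooth closure by a bounded number of order parameters reproduces this response as $M\to\infty$.

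The memory changes the answer. Store sequences of distinct speeds on disjoint pairs of patterns, with equal symmetric couplings and sufficiently strong antisymmetric ones. In the limit of large $M$ and vanishing distance above the threshold, every weak cue containing a non-vanishing share of the fastest sequence leads to that sequence. For the single sequence studied by Inoue, we prove that cyclic recall persists everywhere above the threshold, from every initial state that is invariant under shifts of the Trotter slices and has non-zero overlap.
\end{abstract}

\section{Introduction}
The Hopfield model \cite{Hopfield} stores patterns as fixed points of a neural dynamics. With asymmetric connections it also stores sequences of patterns \cite{SK}. For finitely many patterns and thermal noise, Coolen and Ruijgrok \cite{CR} obtained closed differential equations for the overlaps. Xue, Maghrebi, Mias and Piermarocchi \cite{Xue} analysed the onset of a two-pattern cycle, and Aguilera and De Martino \cite{AD} studied the storage of many dynamical attractors.

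Quantum noise is introduced by a transverse field. Nishimori and Nonomura \cite{NN} found that in equilibrium it acts much like thermal noise. For finitely many patterns, Okuyama and Ohzeki \cite{OO} argued that the {\it static approximation} used in such calculations gives the exact free energy.

Inoue \cite{Inoue10,Inoue11} approached the dynamics through the Glauber process on the $M$ slices of the Suzuki--Trotter decomposition \cite{Suzuki}. He assumed that the overlaps do not depend on the slice, and he replaced the law of each neuron by the Gibbs law in its current field. The result is a closed flow, which has a limit cycle for two asymmetrically connected patterns \cite{Inoue11}. Bapst and Semerjian \cite{BS} compared Monte Carlo and Schr\"odinger annealing in mean-field models. Coolen and Nikoletopoulos \cite{CN} observed that the Glauber process moves on the time scale $M^2$. They refined the closure, for ferromagnets, by adding the correlation between adjacent slices as an order parameter. Their equations rest on a maximum-entropy assumption.

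In this paper we ask the following question. {\it If several copies of Inoue's cycle are stored at different speeds, which of them can the Monte Carlo process recall?} Near the threshold, both Inoue's flow and the classical flow recall all of them. We prove that, for large $M$ and strong asymmetry, the process itself selects the fastest one from weak cues. In this regime the static approximation is correct, but the second assumption is not. A neuron responds to its field through its kinks in imaginary time, and the number of kinks follows the field with a delay.

Our calculation starts from Glauber's solution of the Ising ring at zero field \cite{Glauber}; see \cite{GL,MS} for its linear response. We need the third-order response, with bounds that survive the limit $M\to\infty$. The removal of non-resonant terms near the threshold is standard, and appears for one classical cycle in \cite{Xue}. One-way transfer between two oscillations through a delayed nonlinearity is known in optics as two-beam coupling \cite{Boyd}.

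Section 2 defines the network and recalls Inoue's flow. Section 3 sets up the Monte Carlo process and the basic estimates. In section 4 we derive the flow with memory. In section 5 we treat one sequence, and then several. Section 6 is a summary.

\section{The quantum Hopfield model}
\subsection{Patterns and connections}
Neuron $i=1,\dots,N$ carries a vector $\xi_i\in\{\pm1\}^p$ of pattern bits. These vectors are independent and uniform, $p$ is fixed, and $\E$ denotes the average over a uniform $\xi$. The connections are $J_{ij}=\xi_i\cdot A\xi_j/N$, where $A$ is a real $p\times p$ matrix. To store $n$ sequences we take $p=2n$ and
\begin{equation}
A=\alpha\bigoplus_{a=1}^n\begin{pmatrix}1&-\omega_a\\ \omega_a&1\end{pmatrix},\qquad \alpha,\omega_a>0.
\label{eq:A}
\end{equation}
Block $a$ drives the cycle $\xi^{2a-1}\to\xi^{2a}\to-\xi^{2a-1}\to-\xi^{2a}\to\xi^{2a-1}$. We call $\omega_a$ its speed. The example of \cite{Inoue11} is $n=\alpha=\omega_1=1$.

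\subsection{The conventional flow}
Throughout, we fix the inverse temperature $\beta\in(0,\infty)$ and the transverse field $\Gamma>0$. Inoue's equation for the overlap $m\in\mathbb R^p$ is
\begin{equation}
\dot m=-m+\E[\xi\,\Phi(\xi\cdot Am)],\qquad
\Phi(h)=\frac{h\tanh(\beta\sqrt{h^2+\Gamma^2})}{\sqrt{h^2+\Gamma^2}}.
\label{eq:inoue}
\end{equation}
Put $\chi=\Phi'(0)=\tanh(\beta\Gamma)/\Gamma$. For the matrix (\ref{eq:A}), the state $m=0$ of this flow loses its stability at $\alpha\chi=1$.

\section{Quantum Monte Carlo method}
\subsection{The master equation}
With $M\ge3$ Trotter slices, each neuron becomes a ring $\sigma=(\sigma_k)_{k\in\mathbb Z/M}$ of Ising spins. Set
\[
\Delta=\frac\beta M,\qquad \theta=\tanh(\Gamma\Delta),\qquad B=-\frac12\log\theta,\qquad
\gamma=\tanh2B=\frac{1-\theta^2}{1+\theta^2},
\]
and $B_k=B(\sigma_{k-1}+\sigma_{k+1})$. In a field $h=(h_k)$, spin $k$ flips at the Glauber rate
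\begin{equation}
c_k(\sigma;h)=\frac{1-\sigma_k\tanh(\Delta h_k+B_k)}{2(1-\gamma)}.
\label{eq:rate}
\end{equation}
Neuron $i$ feels $h_k=\xi_i\cdot Am(k)$, where $m(k)=N^{-1}\sum_j\xi_j\sigma_{j,k}$. The factor $1-\gamma\sim2\beta^2\Gamma^2/M^2$ only fixes the unit of time. The local field printed in \cite{Inoue11} has $B/2$ in place of $B$. We use $B$, as in \cite{CN}, because the Suzuki--Trotter weight requires it.

Let $\nabla_kg$ be the change of $g(\sigma)$ when $\sigma_k$ is flipped. The generator of one ring is $L_hg=\sum_kc_k(\sigma;h)\nabla_kg$. We write $L=L_0$ and $c_k=c_k(\sigma;0)$. Brackets $\la\cdot\ra$ denote the mean under the zero-field law $P_0\propto\exp(B\sum_k\sigma_k\sigma_{k+1})$. Scalar products, the norm $\|\cdot\|$ and adjoints refer to $L^2(P_0)$.

At fixed $M$, the pairs $(\xi_i,\sigma_i)$ have finitely many possible values, and the rates are Lipschitz functions of their empirical law. By Kurtz's theorem \cite{Kurtz}, convergence of this law at $t=0$ implies its convergence in probability, uniformly on bounded time intervals, as $N\to\infty$. In the limit, the rings on the sublattice $\{i:\xi_i=\xi\}$ have the law $f_\xi P_0$, where
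\begin{equation}
\dot f_\xi=L_{h_\xi}^*f_\xi,\qquad h_{\xi,k}=\xi\cdot Am(k),\qquad m(k)=\E[\xi\la f_\xi,\sigma_k\ra].
\label{eq:master}
\end{equation}
All our theorems concern (\ref{eq:master}), so the limit $N\to\infty$ is taken first. The slice averages are
\[
s=\frac1M\sum_k\sigma_k,\qquad x_\xi=\la f_\xi,s\ra,\qquad \bar m=\E[\xi x_\xi],\qquad \bar h_\xi=\xi\cdot A\bar m.
\]
Except in section 5.1, the positive constants $c,C$ and the constants in $O(\cdot)$ do not depend on $M$.

\subsection{A single neuron at zero field}
The operator $L$ is self-adjoint, with Dirichlet form
\[
\cE(f,g)=-\la f,Lg\ra=\frac12\sum_k\la c_k\nabla_kf\,\nabla_kg\ra,\qquad \|g\|_1^2=\cE(g,g).
\]
Let $Y_r=M^{-1}\sum_k\sigma_k\sigma_{k+r}$, so that $Y_0=Y_M=1$. The identity $\tanh B_k=\gamma(\sigma_{k-1}+\sigma_{k+1})/2$ gives Glauber's equations \cite{Glauber}
\begin{equation}
L\sigma_k=\frac{\frac\gamma2(\sigma_{k-1}+\sigma_{k+1})-\sigma_k}{1-\gamma},\qquad
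LY_r=(\mathcal DY)_r:=\frac{\gamma(Y_{r-1}+Y_{r+1})-2Y_r}{1-\gamma}
\label{eq:glauber}
\end{equation}
for $0<r<M$. In particular $Ls=-s$. Under the monotone coupling, the mean Hamming distance between two ordered rings therefore decays as $e^{-t}$. Hence the spectral gap is one, and $\|g\|\le\|g\|_1$ whenever $\la g\ra=0$. The transfer matrix gives
\[
G_r:=\la Y_r\ra=\frac{\cosh(\Gamma\Delta(M-2r))}{\cosh\beta\Gamma},\qquad
\chi_M:=\beta\la s^2\ra=\frac{\Delta\tanh\beta\Gamma}{\theta}\longrightarrow\chi .
\]
We need two more observables:
\begin{gather}
Q=\sum_kc_k(\nabla_ks)^2=(L+2)s^2=\frac{2(1-\gamma Y_1)}{M(1-\gamma)},\label{eq:Q}\\
\nu=\frac1M\sum_k\nu_k,\qquad \nu_k=\frac{\Delta}{(1-\gamma)\cosh^2B_k}.\nonumber
\end{gather}
Both are at most $C(1+\mathcal N)$, where $\mathcal N$ counts the {\it kinks} $\sigma_k\ne\sigma_{k+1}$. Since $P_0(\mathcal N=j)\le\binom Mj\theta^j\le(\beta\Gamma)^j/j!$, we have $\|Q\|+\|\nu\|\le C$.

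\subsection{The field as a perturbation}
The operator norm of $L_h-L$ diverges with $M$. We use the following bound instead.

\begin{lemma}
Let $Wg=\sum_kc_k\rho_k\nabla_kg$, where $|\rho_k(\sigma)|\le\rho\Delta$. Then
$|\la f,Wg\ra|\le C\rho\,(\|f\|+\|f\|_1)\|g\|_1$.
\end{lemma}
\begin{proof}
We have $\Delta^2\sum_kc_k=\beta^2Q/4$. By Cauchy--Schwarz, $|\la f,Wg\ra|\le C\rho\la f^2Q\ra^{1/2}\|g\|_1$. By (\ref{eq:Q}), $\la f^2Q\ra=2\la f^2s^2\ra-\cE(f^2,s^2)$. Reversibility and $|s|\le1$ give
\[
|\cE(f^2,s^2)|\le2\sum_k\la c_k|f|\,|\nabla_ks|\,|\nabla_kf|\ra\le\tfrac12\la f^2Q\ra+4\|f\|_1^2 .
\]
Thus $\la f^2Q\ra\le4\|f\|^2+8\|f\|_1^2$.
\end{proof}

With $\eta=\Delta h_k$, the ratio $c_k(\sigma;h)/c_k$ equals $e^{-\eta\sigma_k}/(\cosh\eta+\tanh B_k\sinh\eta)$. For bounded $\eta$, its first two derivatives in $\eta$ are uniformly bounded. The part of $L_h$ linear in $h$ is
\[
V_hg=-\Delta\sum_kh_kc_k(\sigma_k+\tanh B_k)\nabla_kg .
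\]
For $|h|_\infty,|h'|_\infty\le\delta\le1$, Lemma 1 gives
\begin{align}
|\la f,(L_h-L_{h'})g\ra|&\le C|h-h'|_\infty(\|f\|+\|f\|_1)\|g\|_1,\label{eq:p1}\\
|\la f,(L_h-L_{h'}-V_{h-h'})g\ra|&\le C\frac\delta M|h-h'|_\infty(\|f\|+\|f\|_1)\|g\|_1.\label{eq:p2}
\end{align}
Since $B_k$ does not depend on $\sigma_k$, reversibility yields
\begin{equation}
\la V_hg\ra=\Delta\sum_kh_k\,\cE(\sigma_k,g).
\label{eq:V1}
\end{equation}
For the uniform field $h\equiv1$ we write $V_h=V=U+U'$, where
\[
Ug=-\Delta\sum_kc_k\sigma_k\nabla_kg=\frac\beta2\{L(sg)-sLg+sg\}.
\]
The remainder $U'$ is self-adjoint, with $\la f,U'g\ra=\frac\Delta2\sum_k\la c_k\tanh B_k\,\nabla_kf\,\nabla_kg\ra$. Consequently
\begin{equation}
V^*1=\beta s,\qquad Us=\frac\beta2Q,\qquad U^*s=-\frac\beta2Ls^2,\qquad |\la f,U'g\ra|\le\Delta\|f\|_1\|g\|_1 .
\label{eq:U}
\end{equation}

\section{Derivation of the flow with memory}
Define
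\begin{equation}
K(t)=\frac8{\beta\Gamma^4\chi}\sum_{j=1,3,5,\dots}\frac{e^{-\lambda_jt}}{\lambda_j},\qquad
\lambda_j=2+\frac{\pi^2j^2}{2\beta^2\Gamma^2},
\label{eq:K}
\end{equation}
and $(K*y)(t)=\int_0^tK(t-t')y(t')\,dt'$. Note that $0<K(t)\le Ce^{-2t}$. The following theorem holds for general connections.

\begin{theorem}
Fix $\beta,\Gamma,p$ and $a_0>0$. There are constants $\varepsilon_0,\delta_0,c,C>0$ and a sequence $e_M\to0$ with the following property. Let $M\ge3$, $\delta\le\delta_0$ and $\|A\|\le a_0$, and let $\chi_M\,y\cdot Ay\le(1+\varepsilon_0)|y|^2$ for all $y\in\mathbb R^p$. Suppose that a solution of {\rm(\ref{eq:master})} has $\|f_\xi(0)-1\|\le\delta$ for all $\xi$, and $|\bar m|\le\delta$ on $[0,T]$. Then on $[0,T]$
\begin{gather}
\max_k|m(k)-\bar m|\le\tfrac32\delta e^{-ct},\label{eq:static}\\
\dot x_\xi=-x_\xi+\bar h_\xi\big\{\chi_M-K*(\bar h_\xi x_\xi)\big\}+R_\xi,\qquad
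|R_\xi|\le C\delta^2e^{-ct}+C\delta^3(\delta+e_M).\label{eq:flow}
\end{gather}
\end{theorem}

The proof occupies the next three subsections.

\subsection{The memory kernel}
\begin{lemma}
The function $K_M(t)=\frac{\beta^3}{4\chi_M}\la Ls^2,e^{tL}Q\ra$ converges to $K$ in $L^1(0,\infty)$.
\end{lemma}
\begin{proof}
We first compute $\la Ls^2,Y_r\ra$. Let $\la\cdot\ra_\eta$ be the mean under $P_0$ tilted by $e^{\eta Ms}$, and put $G_r(\eta)=\la Y_r\ra_\eta$. The transfer matrix has diagonal entries $e^{\pm\eta}$ and off-diagonal entries $\theta$. Its eigenvalues are $t_\pm=\cosh\eta\pm E$, where $E^2=\sinh^2\eta+\theta^2$, and
\[
G_r(\eta)=\frac{\sinh^2\eta}{E^2}+\frac{\theta^2}{E^2}\,\frac{t_+^rt_-^{M-r}+t_-^rt_+^{M-r}}{t_+^M+t_-^M}.
\]
We have $t_+/t_-+t_-/t_+-2=4E^2/(1-\theta^2)$ and $\gamma/(1-\gamma)=(1-\theta^2)/(2\theta^2)$. Hence (\ref{eq:glauber}) gives
\[
\la LY_r\ra_\eta=-2\theta^{-2}\sinh^2\eta\,\{1-G_r(\eta)\}.
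\]
Comparing the coefficients of $\eta^2$, we obtain
\begin{equation}
\la Ls^2,Y_r\ra=-\frac{4(1-G_r)}{(M\theta)^2}.
\label{eq:source}
\end{equation}

Now $y_r(t)=\la Ls^2,e^{tL}Y_r\ra$ solves $\dot y=\mathcal Dy$, with $y_0=y_M=0$ and initial value (\ref{eq:source}). The eigenvectors of this problem are $\sin(\pi jr/M)$, $0<j<M$, with eigenvalues $-\lambda_{j,M}$, where
\[
\lambda_{j,M}=\frac{2\{1-\gamma\cos(\pi j/M)\}}{1-\gamma}.
\]
The vector $1-G$ vanishes at both ends and satisfies $\mathcal D(1-G)=-2$. The constant $1$ has sine coefficients $(2/M)\cot(\pi j/2M)$ for odd $j$, and zero for even $j$. Evaluating $y_1(t)$ and using (\ref{eq:Q}), we find
\[
K_M(t)=\frac{16\beta^3\gamma}{\chi_MM^4\theta^2(1-\gamma)}\sum_{j\text{ odd},\ j<M}\cos^2\Big(\frac{\pi j}{2M}\Big)\frac{e^{-\lambda_{j,M}t}}{\lambda_{j,M}}.
\]
The prefactor tends to $8/(\beta\Gamma^4\chi)$. Moreover $\lambda_{j,M}\to\lambda_j$ and $\lambda_{j,M}\ge cj^2$. Dominated convergence completes the proof.
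\end{proof}

We set $e_M=M^{-1}+\|K_M-K\|_{L^1}$.

\subsection{Validity of the static approximation}
We repeatedly use Bessel's inequality $|\E[\xi y_\xi]|^2\le\E[y_\xi^2]$. It gives $|m(k)|\le\delta$ at $t=0$. Let $[0,T']\subset[0,T]$ be the largest interval on which $\max_k|m(k)|\le3\delta$. There $|h_\xi|_\infty\le C\delta$. We take $\delta_0$ small and mostly omit the index $\xi$.

Suppose that $\la g\ra=0$ and $\dot g=L_h^*g+\phi$, where $|\la\phi,\varphi\ra|\le b(t)\|\varphi\|_1$ for all $\varphi$. By (\ref{eq:p1}),
\begin{equation}
\frac d{dt}\|g\|^2\le-(2-C\delta)\|g\|_1^2+2b\|g\|_1\le-\|g\|_1^2+2b^2 .
\label{eq:energy}
\end{equation}
This applies to $u=f-1$ with $\phi=(L_h-L)^*1$ and $b=C\delta$. Therefore
\begin{equation}
\|u(t)\|\le C\delta,\qquad \int_0^t\|u\|_1^2\,dt'\le C\delta^2(1+t).
\label{eq:u}
\end{equation}

Let $\Pi$ be the average over the cyclic shifts of the ring, and put $g=f-\Pi f$. The orthogonal projection $\Pi$ commutes with $L_{\bar h}$. Using (\ref{eq:p1}) and (\ref{eq:p2}), we obtain
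\begin{align}
\frac12\frac d{dt}\|g\|^2&=\la g,L_{\bar h}g\ra+\la1+u,(L_h-L_{\bar h})g\ra\nonumber\\
&\le-(1-C\delta)\|g\|_1^2+\la V_{h-\bar h}\,g\ra+C|h-\bar h|_\infty(\delta+\|u\|_1)\|g\|_1 .
\label{eq:g}
\end{align}

To bound the middle term, take a real Fourier basis $\phi_0=1,\phi_1,\dots,\phi_{M-1}$, orthonormal for $M^{-1}\sum_k$. Put $s_l=M^{-1}\sum_k\phi_l(k)\sigma_k$. Then $Ls_l=-\mu_ls_l$, and for $l\ne0$
\[
\mu_l\ge\mu_*:=\inf_{M\ge3}\frac{1-\gamma\cos(2\pi/M)}{1-\gamma}>1 .
\]
The last inequality holds because each ratio exceeds one and the limit is $1+\pi^2/(\beta\Gamma)^2$. Since $\la c_k\ra$ does not depend on $k$, the $s_l$ are $\cE$-orthogonal, with $\|s_l\|_1^2=\|s\|_1^2=\chi_M/\beta$. Writing $g_l=\la g,s_l\ra$, we thus have $\|g\|_1^2\ge(\beta/\chi_M)\sum_{l\neq0}\mu_l^2g_l^2$.

For $l\neq0$, the Fourier coefficient of $h$ is $\xi\cdot A\hat m_l$, where $\hat m_l=\E[\xi g_l]$. By (\ref{eq:V1}) and the hypothesis on $A$,
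\[
\E\la V_{h-\bar h}\,g\ra=\beta\sum_{l\ne0}\mu_l\,\hat m_l\cdot A\hat m_l\le\frac{1+\varepsilon_0}{\mu_*}\,\E\|g\|_1^2 .
\]
We choose $\varepsilon_0=(\mu_*-1)/2$, so that the last factor $(1+\varepsilon_0)/\mu_*$ is less than one.

Put $Z=\E\|g\|^2$. Then $Z(0)\le\delta^2$ and $|m(k)-\bar m|=|\E[\xi\la g,\sigma_k\ra]|\le Z^{1/2}$, so $|h-\bar h|_\infty\le CZ^{1/2}$. Averaging (\ref{eq:g}) and applying Young's inequality, we find a constant $c'>0$ with
\[
\dot Z\le\big(-c'+C\delta^2+C\,\E\|u\|_1^2\big)Z .
\]
By (\ref{eq:u}), $Z(t)\le\delta^2\exp\{-c't+C\delta^2(1+t)\}$. This proves (\ref{eq:static}) on $[0,T']$, with some $c\in(0,1/2)$. It also gives $|m(k)|\le5\delta/2$ there, and hence $T'=T$.

\subsection{The third-order response}
We compare $f$ with $\tilde f=1+(\beta x_1/\chi_M)s+f_2$, where $x_1(0)=0$, $f_2(0)=0$ and
\[
\dot x_1=-x_1+\chi_M\bar h,\qquad \dot f_2=Lf_2+\frac{\beta\bar hx_1}{\chi_M}U^*s .
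\]
Clearly $|x_1|\le C\delta$. The function $U^*s=-\frac\beta2(Q-2s^2)$ has mean zero and bounded norm. For $\la\varphi\ra=0$, the spectral theorem gives $\|e^{tL}\varphi\|_1\le t^{-1/2}e^{-t/2}\|\varphi\|$. Thus $\|f_2\|\le\|f_2\|_1\le C\delta^2$.

Using $V^*1=\beta s$, we compute
\[
L_h^*\tilde f-\frac{d\tilde f}{dt}=\frac{\beta\bar hx_1}{\chi_M}U's+\bar hV^*f_2+(L_{\bar h}-L-\bar hV)^*\tilde f+(L_h-L_{\bar h})^*\tilde f .
\]
We bound the four terms by (\ref{eq:U}), by Lemma 1, by (\ref{eq:p2}), and by (\ref{eq:p1}) with (\ref{eq:static}), respectively. Then (\ref{eq:energy}) applies to $f-\tilde f$ with $b=C(\delta^2/M+\delta^3+\delta e^{-ct})$. It yields
\begin{equation}
\|f-\tilde f\|\le C\delta e^{-ct}+C\delta^2(\delta+M^{-1}).
\label{eq:approx}
\end{equation}
In particular $x-x_1=O(\delta e^{-ct}+\delta^2)$.

Next, $\dot x=\la f,L_hs\ra$. The addition formula for $\tanh$ gives
\[
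L_hs=-s+\frac1M\sum_k\nu_k\big\{h_k-\Delta h_k^2\tanh B_k+O(\Delta^2\delta^3)\big\},
\]
and in particular $Vs=\nu$. The function $\nu_k\tanh B_k=\Delta\gamma(1+\gamma)(\sigma_{k-1}+\sigma_{k+1})/2$ has mean $O(\Delta\delta)$ under $fP_0$, by (\ref{eq:u}). Since $\la\nu_k\ra$ does not depend on $k$, replacing $h_k$ by $\bar h$ in the linear term costs at most $\|u\|\,\|\nu\|\,|h-\bar h|_\infty$. Therefore
\begin{equation}
\dot x=-x+\bar h\la f,\nu\ra+O(\delta^2e^{-ct}+\delta^3M^{-2}).
\label{eq:mobility}
\end{equation}
Now $\la\nu\ra=\la V^*1,s\ra=\chi_M$, and $\la s,\nu\ra=0$ by spin reversal. By (\ref{eq:U}) and the definition of $K_M$,
\[
\la f_2,\nu\ra=\frac\beta2\la f_2,Q\ra+O(\delta^2/M)=-K_M*(\bar hx_1)+O(\delta^2/M).
\]
Insert these values and (\ref{eq:approx}) into (\ref{eq:mobility}). Replacing $K_M$ by $K$ costs $O(\delta^3e_M)$. Replacing $x_1$ by $x$ then costs $O(\delta^3e^{-ct}+\delta^4)$. This proves (\ref{eq:flow}) and Theorem 1. \qed

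\subsection{The slow and fast limits}
The expansion $\tanh y=\sum_{j\text{ odd}}8y/(\pi^2j^2+4y^2)$ sums the Laplace transform of (\ref{eq:K}):
\begin{equation}
\hat K(\lambda)=\frac2{\Gamma^2\lambda}\Big(1-\frac{\tanh(q\beta\Gamma)}{q\tanh\beta\Gamma}\Big),\qquad q=\sqrt{1+\lambda/2}.
\label{eq:Khat}
\end{equation}
As $\beta\to\infty$, this tends to $1/\{\Gamma^2q(q+1)\}$. Letting $\lambda\to0$ in (\ref{eq:Khat}), we find
\begin{equation}
\Phi(h)=\chi h-\chi\hat K(0)h^3+O(h^5).
\label{eq:Phi}
\end{equation}
So (\ref{eq:flow}) and (\ref{eq:inoue}) have the same equilibrium response to third order. They differ for oscillating fields. For real $\Omega$ put
\[
\psi(\Omega)=(2+i\Omega)\hat K(i\Omega).
\]
Then $\psi(-\Omega)=\overline{\psi(\Omega)}$, and as $\Omega\to+\infty$
\begin{equation}
\psi(\Omega)=\frac2{\Gamma^2}\Big\{1-\frac{(1-i)\coth\beta\Gamma}{\sqrt\Omega}\Big\}+O(\Omega^{-1}).
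\label{eq:fast}
\end{equation}

The estimates of section 4.3 apply equally to one ring in a prescribed uniform field $h=2\delta\cos\omega t$. The coefficient of $\delta^3e^{3i\omega t}$ in its periodic response $x(t)$ therefore converges, as $M\to\infty$, to
\begin{equation}
-\frac{\chi\hat K(2i\omega)}{(1+i\omega)(1+3i\omega)}.
\label{eq:third}
\end{equation}

\begin{corollary}
Model the ring by smooth equations $\dot y=\Psi_M(y,h)$ for a number of order parameters that is bounded in $M$. Assume that $x$ is one of them, and expand about a linearly stable equilibrium at $h=0$. Then the coefficient of $\delta^3e^{3i\omega t}$ in $x$ cannot converge to {\rm(\ref{eq:third})} for all $\omega>0$.
\end{corollary}
\begin{proof}
Let $J$ be the Jacobian at the equilibrium. The coefficient is built from the Taylor coefficients of $\Psi_M$ and the matrices $(ij\omega-J)^{-1}$, $j=1,2,3$. It is thus a rational function of $\omega$ of bounded degree. Normalize the joint coefficient vector of its numerator and denominator, and pass to a convergent subsequence. We see that a continuous pointwise limit must be rational. By (\ref{eq:fast}), the function (\ref{eq:third}) is not.
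\end{proof}

In particular, the slice-independent closures of \cite{Inoue11,CN}, with one and two order parameters, do not become exact as $M\to\infty$.

\section{Limit cycles for asymmetric connections}
From now on $A$ is given by (\ref{eq:A}).

\subsection{Result for one sequence}
We first confirm the cyclic recall predicted in \cite{Inoue11}. This needs no smallness assumption.

\begin{theorem}
Let $n=1$, $\omega=\omega_1\ge1$, $M\ge3$ and $\alpha\chi_M>1$. Suppose that the initial laws are invariant under cyclic shifts, and that $\bar m=(m_1,m_2)$ is non-zero at $t=0$. Then $\inf_{t\geq0}|\bar m(t)|>0$, and $\bar m$ passes forever through the sectors
\[
m_1>|m_2|,\qquad m_2>|m_1|,\qquad -m_1>|m_2|,\qquad -m_2>|m_1|
\]
in this cyclic order.
\end{theorem}
\begin{proof}
Shift invariance is preserved, so all fields are uniform along the ring. Put $X=m_1+m_2=(x_{++}-x_{--})/2$ and $Y=m_1-m_2=(x_{+-}-x_{-+})/2$. By spin reversal, these are the mean spins of two rings in the fields
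\[
h_X=\alpha(X+\omega Y),\qquad h_Y=\alpha(Y-\omega X).
\]
The four sectors are the quadrants of the $(X,Y)$ plane in clockwise order.

Split $\tanh(\Delta h+B_k)$ into its odd and even parts in $B_k\in\{0,\pm2B\}$. This gives $L_hs=-a(h)s+h\nu^h$, where $a$ and $\nu^h$ are continuous in $h$, $\nu^h>0$, $a(0)=1$ and $\nu^0=\nu$. Hence
\begin{equation}
\dot X=-a(h_X)X+b_Xh_X,\qquad \dot Y=-a(h_Y)Y+b_Yh_Y,
\label{eq:XY}
\end{equation}
where $b_X(t)$ and $b_Y(t)$, the means of $\nu^h$ in the two rings, are positive and bounded. Thus $|d\bar m/dt|\le C|\bar m|$, and $\bar m$ never vanishes. By (\ref{eq:XY}), the axes are crossed transversally and only clockwise.

The zero-field ring is ergodic. We can therefore choose $T_0$ large and then $\delta$ small, so that $|\bar m|\le\delta$ on $[t-T_0,t]$ forces $b_X(t)$ and $b_Y(t)$ to be as close to $\chi_M$ as we wish. Since $\alpha\chi_M>1$, (\ref{eq:XY}) then makes $X^2+Y^2$ increase at time $t$. It follows that $|\bar m(t)|\ge e^{-CT_0}\min(|\bar m(0)|,\delta)$ for all $t$.

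It remains to show that no quadrant traps the solution. We use a comparison principle: if two rings are in bounded fields with $h(t)\ge h'(t)$ for large $t$, their mean spins satisfy $\liminf(x-x')\ge0$. Indeed, in each unit of time the monotone coupling sets both rings to all plus with probability bounded below, and afterwards it preserves their order.

By the symmetry $(X,Y)\to(-Y,X)$, it suffices to exclude $X,Y\ge0$ for all large $t$. In that case $\omega\geq1$ gives $h_X\ge h_Y$, so $\liminf(X-Y)\ge0$ and $\limsup h_Y\le0$. Comparison with small positive constant fields gives $Y\to0$. Then $\liminf X>0$, so $h_Y$ eventually stays below a negative constant. Comparison now gives $\limsup Y<0$, a contradiction.
\end{proof}

\subsection{Amplitude equations for several sequences}
Write $\alpha\chi_M=1+\varepsilon$, and let $z_a=\bar m_{2a-1}+i\bar m_{2a}$ be the overlap with sequence $a$. Define
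\begin{gather}
F(\omega,\omega')=\RE\big[\psi(0)+(1+i\omega')\psi(\omega-\omega')+(1-i\omega')\psi(\omega+\omega')\big],\label{eq:F}\\
\Lambda_{aa}=\frac{F(\omega_a,\omega_a)}{4\chi^2},\qquad \Lambda_{ab}=\frac{F(\omega_a,\omega_b)}{2\chi^2}\quad(a\ne b).\nonumber
\end{gather}
The amplitudes will follow the Lotka--Volterra system
\begin{equation}
\frac{dr_a}{d\tau}=r_a\Big(1-\sum_b\Lambda_{ab}r_b\Big),\qquad r_a\ge0 .
\label{eq:LV}
\end{equation}

We consider families of solutions of (\ref{eq:master}) with fixed speeds, along which $\varepsilon\downarrow0$ and $M\to\infty$ at arbitrary relative rates. We call the initial data a {\it weak cue} with weights $r_a(0)$ if
\[
\max_\xi\|f_\xi(0)-1\|=O(\sqrt\varepsilon),\qquad |z_a(0)|^2/\varepsilon\to r_a(0).
\]
Shift invariance is not required. For example, equilibrium in a weak stimulus, $f_\xi(0)\propto\exp(\sqrt\varepsilon\,s\,\xi\cdot y)$ with $y\in\mathbb R^p$, realizes any prescribed weights.

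\begin{theorem}
Take a weak cue, and suppose that the solution $r(\tau)$ of {\rm(\ref{eq:LV})} starting from its weights converges to a linearly stable equilibrium. Then, as $\varepsilon\downarrow0$ and $M\to\infty$,
\[
\sup_{t\ge0}\Big|\frac{|z_a(t)|^2}\varepsilon-r_a(2\varepsilon t)\Big|\to0,\qquad
\sup_{t\ge0}|\dot z_a-i\omega_az_a|=O(\varepsilon).
\]
\end{theorem}
\begin{proof}
Take $\delta=C_0\sqrt\varepsilon$, with $C_0$ so large that $\|f_\xi(0)-1\|\le\delta$ and $C_0^2\ge1+\sup_\tau\sum_ar_a(\tau)$. Theorem 1 applies up to the first time $T$ at which $|\bar m|=\delta$. All estimates below are uniform on $[0,T]$.

Put $\zeta_a=\xi^{2a-1}+i\xi^{2a}$, so that $z_a=\E[\zeta_ax_\xi]$. Put also $w_a=\bar\zeta_az_a$, $w_{-a}=\bar w_a$ and $\omega_{-a}=-\omega_a$. With $j$ running over $\pm1,\dots,\pm n$,
\[
\xi\cdot\bar m=\frac12\sum_jw_j,\qquad \chi_M\bar h=\frac{1+\varepsilon}2\sum_j(1+i\omega_j)w_j .
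\]
Equation (\ref{eq:flow}) first gives $\dot z_a=i\omega_az_a+O(\delta^2e^{-ct}+\delta^3)$. It follows that $y=x-\xi\cdot\bar m$ obeys $\dot y=-y+O(\delta^2e^{-ct}+\delta^3)$. Hence, for $0\le t'\le t$,
\[
x=\xi\cdot\bar m+O(\delta e^{-ct}+\delta^3),\qquad w_j(t-t')=e^{-i\omega_jt'}w_j(t)+O(\delta^2t').
\]
Insert these into the convolution and extend its range to infinity, using $K(t')\le Ce^{-2t'}$. After symmetrizing the two inner indices, we obtain
\begin{equation}
\bar h\,\{K*(\bar hx)\}=\frac1{16\chi^2}\sum_{j,k,l}(1+i\omega_j)\,\psi(\omega_k+\omega_l)\,w_jw_kw_l+O(\delta^3e^{-ct})+o(\delta^3).
\label{eq:cubic}
\end{equation}

Multiply by $\zeta_a$ and average. The $\zeta_b$ are independent, their laws are invariant under multiplication by $i$, and $|\zeta_b|^2=2$. So only the triple $(-a,-a,-a)$ and the orderings of $(a,b,-b)$ contribute. There are six such orderings for $b\ne a$ and three for $b=a$, and $\E[\zeta_aw_a|w_b|^2]=4z_a|z_b|^2$. Therefore, with some constants $d_a\in\mathbb C$,
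\[
\frac{d|z_a|^2}{dt}=2|z_a|^2\Big(\varepsilon-\sum_b\Lambda_{ab}|z_b|^2\Big)+2\RE(d_a\bar z_a^4)+O(\varepsilon^{3/2}e^{-ct})+o(\varepsilon^2).
\]
Since $d\bar z_a^4/dt=-4i\omega_a\bar z_a^4+O(\varepsilon^{5/2})$, the oscillating term is removed by passing to
\[
\rho_a=\frac1\varepsilon\Big(|z_a|^2+\RE\frac{d_a\bar z_a^4}{2i\omega_a}\Big)=\frac{|z_a|^2}\varepsilon+O(\varepsilon).
\]
In the time $\tau=2\varepsilon t$, the vector $\rho$ solves (\ref{eq:LV}) up to two errors. One is uniformly $o(1)$, and the other has $L^1$ norm $O(\sqrt\varepsilon)$.

Gronwall's inequality gives $\rho-r\to0$ on bounded intervals of $\tau$. Near the limit $r^*$ of $r$, linear stability provides a Euclidean norm $|\cdot|_*$ in which
\[
\frac d{d\tau}|\rho-r^*|_*\le-c|\rho-r^*|_*+C|\text{error}|.
\]
So the convergence is uniform on all of $[0,T]$. By the choice of $C_0$, the value $|\bar m|=\delta$ is then never reached, and $T=\infty$.
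\end{proof}

By (\ref{eq:Phi}), the same proof applies to Inoue's flow (\ref{eq:inoue}). One only replaces $\psi(\omega_k+\omega_l)$ in (\ref{eq:cubic}) by $\psi(0)(1+i\omega_k)(1+i\omega_l)$. The result is (\ref{eq:LV}) with $F$ replaced by
\[
F_0(\omega,\omega')=3\psi(0)(1+\omega'^2).
\]
Then $\Lambda_{ab}=2\Lambda_{bb}$ for $a\ne b$. The equilibrium at which only $r_b$ is non-zero has eigenvalues $-1$ and $1-\Lambda_{ab}/\Lambda_{bb}$, $a\neq b$. So near the threshold this flow recalls every stored sequence stably, whatever the speeds. The same is true of the classical flow, in which $\Phi(h)=\tanh\beta h$.

The two descriptions already differ for one sequence. Its limiting radius $|z|/\sqrt\varepsilon$ is $2\chi/\sqrt{F(\omega,\omega)}$. By (\ref{eq:fast}) this decays as $\omega^{-1/4}$ for large $\omega$, whereas (\ref{eq:inoue}) predicts $\omega^{-1}$. For the speed $\omega=1$ of \cite{Inoue11} and $\beta\to\infty$, we have $\Gamma^2F\to2+2(\sqrt2-1)^{1/2}$ and $\Gamma^2F_0\to6$. The true radius is then about $1.35$ times the predicted one.

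\subsection{Selection of the fastest sequence}
\begin{theorem}
Fix $\beta,\Gamma$ and any numbers $0<v_1<\dots<v_n$. There is $\kappa_0$ such that the following holds for each fixed $\kappa\ge\kappa_0$ and the speeds $\omega_a=\kappa v_a$. For every weak cue with $r_n(0)>0$, as $\varepsilon\downarrow0$ and $M\to\infty$,
\[
\limsup_{t\to\infty}\Big|\frac{|z_n(t)|^2}\varepsilon-\frac1{\Lambda_{nn}}\Big|\to0,\qquad
\limsup_{t\to\infty}\frac{|z_a(t)|^2}\varepsilon\to0\quad(a<n).
\]
\end{theorem}
\begin{proof}
By (\ref{eq:fast}) and (\ref{eq:F}), for $v,v'>0$,
\[
\lim_{\kappa\to\infty}\frac{F(\kappa v,\kappa v')}{\sqrt\kappa}
=\frac{2v'\coth\beta\Gamma}{\Gamma^2}\Big(\frac1{\sqrt{v+v'}}-\frac{\operatorname{sgn}(v-v')}{\sqrt{|v-v'|}}\Big),
\]
where the last term is absent if $v=v'$. For large $\kappa$ we therefore have
\begin{equation}
\Lambda_{ab}<0\quad(a>b),\qquad \Lambda_{bb}>0,\qquad \Lambda_{ab}>\Lambda_{bb}\quad(a<b).
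\label{eq:signs}
\end{equation}

The negative entries do not cause a blow-up. Indeed, (\ref{eq:K}) shows that $\RE\hat K(i\Omega)>0$, so
\[
F(\omega,\omega')+F(\omega',\omega)=2\psi(0)+\sum_{\pm}\{4+(\omega\pm\omega')^2\}\RE\hat K\big(i(\omega\pm\omega')\big)>0 .
\]
Thus all the sums $\Lambda_{ab}+\Lambda_{ba}$ are positive, and $S=\sum_ar_a$ satisfies $S-CS^2\le dS/d\tau\le S-cS^2$. Hence $S$ stays between two positive constants.

We show by induction on $a<n$ that $r_a\to0$. Suppose that $r_b\to0$ for all $b<a$. We may assume $r_a(0)>0$. Then
\[
\frac d{d\tau}\log\frac{r_n}{r_a}=\sum_b(\Lambda_{ab}-\Lambda_{nb})r_b .
\]
By (\ref{eq:signs}), every coefficient with $b\ge a$ is positive. The right side is therefore eventually at least a positive constant. Since $r_n$ is bounded, $r_a\to0$.

Finally, $dr_n/d\tau=r_n\{1-\Lambda_{nn}r_n+o(1)\}$ gives $r_n\to1/\Lambda_{nn}$. The eigenvalues at this equilibrium are $-1$ and $1-\Lambda_{an}/\Lambda_{nn}<0$, $a<n$. Theorem 3 now applies.
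\end{proof}

The mechanism can be read from (\ref{eq:mobility}). The beat between two sequences modulates the kink density $\la f,\nu\ra$ with a phase lag. This modulation amplifies the faster sequence and damps the slower one.

The effect needs strong asymmetry. For any speeds, the equilibrium of (\ref{eq:LV}) that recalls sequence $b$ is linearly stable exactly when $2F(\omega_a,\omega_b)>F(\omega_b,\omega_b)$ for all $a\ne b$. This holds if all speeds are small, since $F(0,0)=3\psi(0)$. As an example of failure, the limit $\beta\to\infty$ gives $2\Gamma^2F(20,15)\approx6.3$ and $\Gamma^2F(15,15)\approx7.3$.

\section{Summary}
We have analysed the single-spin-flip Monte Carlo process of the quantum Hopfield model at $N=\infty$ without a closure assumption. Close to the paramagnetic state and up to slightly above the threshold, the overlaps on the Trotter slices synchronize. To third order their common motion is governed, for large $M$, by the memory kernel (\ref{eq:K}). A single sequence of speed $\omega\ge1$ keeps cycling everywhere above the threshold, from shift-invariant states with non-zero overlap. For several sequences with strong asymmetry, weak cues near the threshold select the fastest one in the sense of Theorem 4.

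These results concern the local update (\ref{eq:rate}), not the Schr\"odinger evolution. If instead each ring is redrawn as a whole from its Gibbs law, as in \cite{KRSZ}, shift-invariant states follow (\ref{eq:inoue}) as $M\to\infty$. The sequences that a network can recall thus depend on the Monte Carlo algorithm. Whether the selection persists far above the threshold, or for cues of order one, remains open.

\section*{References}
\begin{thebibliography}{99}
\bibitem{Hopfield} Hopfield J J 1982 {\it Proc. Natl. Acad. Sci. USA} {\bf 79} 2554
\bibitem{SK} Sompolinsky H and Kanter I 1986 {\it Phys. Rev. Lett.} {\bf 57} 2861
\bibitem{CR} Coolen A C C and Ruijgrok Th W 1988 {\it Phys. Rev.} A {\bf 38} 4253
\bibitem{Xue} Xue S, Maghrebi M, Mias G I and Piermarocchi C 2025 Critical dynamics and cyclic memory retrieval in non-reciprocal Hopfield networks, arXiv:2501.00983
\bibitem{AD} Aguilera M and De Martino D 2026 Storing infinite dynamical attractors in nonreciprocal associative neural networks, arXiv:2609.07341
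\bibitem{NN} Nishimori H and Nonomura Y 1996 {\it J. Phys. Soc. Japan} {\bf 65} 3780
\bibitem{OO} Okuyama M and Ohzeki M 2018 An exact solution of the partition function for mean-field quantum spin systems without the static approximation, arXiv:1808.09707
\bibitem{Inoue10} Inoue J 2010 Deterministic flows of order-parameters in stochastic processes of quantum Monte Carlo method, arXiv:1004.2943
\bibitem{Inoue11} Inoue J 2011 Pattern-recalling processes in quantum Hopfield networks far from saturation, arXiv:1103.3787
\bibitem{Suzuki} Suzuki M 1976 {\it Prog. Theor. Phys.} {\bf 56} 1454
\bibitem{BS} Bapst V and Semerjian G 2013 {\it J. Phys.: Conf. Ser.} {\bf 473} 012011
\bibitem{CN} Coolen A C C and Nikoletopoulos T 2020 Dynamical replica analysis of quantum annealing, arXiv:2010.12334
\bibitem{Glauber} Glauber R J 1963 {\it J. Math. Phys.} {\bf 4} 294
\bibitem{GL} Godr\`eche C and Luck J M 1999 Response of non-equilibrium systems at criticality: exact results for the Glauber--Ising chain, arXiv:cond-mat/9911348
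\bibitem{MS} Mayer P and Sollich P 2003 General solutions for multispin two-time correlation and response functions in the Glauber--Ising chain, arXiv:cond-mat/0307214
\bibitem{Boyd} Boyd R W 2008 {\it Nonlinear Optics} 3rd edn (Academic Press) chapter 7
\bibitem{Kurtz} Kurtz T G 1970 {\it J. Appl. Probab.} {\bf 7} 49
\bibitem{KRSZ} Krzakala F, Rosso A, Semerjian G and Zamponi F 2008 {\it Phys. Rev.} B {\bf 78} 134428
\end{thebibliography}
\end{document}
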